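\documentclass[conference]{IEEEtran}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\begin{document}
\title{On the Equivalence of Rate Regions for a Class of Less Noisy Broadcast Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discrete memoryless broadcast interference channel (DM-BIC), in which a second transmitter disturbs one of two broadcast receivers. A theorem of Liu and Erkip states that if these receivers are ordered by either of two less noisy conditions, then rate splitting at the broadcast transmitter does not enlarge the superposition coding region. Their proof enumerates the dominant extreme points of four polytopes and then appeals to convexity. We give a short direct proof, which erases the cloud center with a probability determined by the target rates. It needs neither extreme points nor convexity, and it applies with or without time-sharing. Under the same conditions, we show that Marton binning does not enlarge the region either. An example shows that without time-sharing the regions need not be convex.
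\end{abstract}

\section{Introduction}
The superposition coding region of a less noisy broadcast channel \cite{Korner} can be written in two ways, with a bound on each rate or with one of these bounds relaxed to a bound on the sum rate. The two forms differ for a fixed input distribution but agree after the union over distributions is taken. Identities of this kind are usually proved by comparing corner points and invoking convexity; see \cite{ElGamal} for background and \cite{Itzhak} for an example with three rates.

Liu and Erkip \cite{LE1} asked the same question for the broadcast interference channel, a model of a macro cell in which one user is disturbed by a femto cell. They introduced two partial orders, {\em interference-oblivious less noisy} and {\em interference-cognizant less noisy}. For each order they obtained a region $\mathcal{R}_i$, in which the broadcast transmitter uses rate splitting and superposition, and a region $\mathcal{R}_{(i)}$, in which it uses superposition alone. Their central result \cite[Theorem 4]{LE1} is that $\mathcal{R}_i=\mathcal{R}_{(i)}$.

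The only proof we know is the one in \cite{LE1}, which is retained in the extended version \cite[Theorem 2]{LE2}. It determines ten dominant extreme points in four lemmas and three appendices, disposes of six of them by a case analysis, and concludes by convexity. Here we treat an arbitrary rate triple directly. We replace the cloud center by an erased copy of itself and solve one linear equation for the erasure probability. Under each partial order, three inequalities then finish the proof.

Erasing an auxiliary variable is a standard device, and we do not claim it as new. It amounts to time-sharing inside that variable, and it is close in spirit to the one-parameter splitting of an input in \cite{Grant}. The extreme case, in which an auxiliary variable is made constant, is used in \cite{CMG} and in \cite{LE1}. Our observation is that a partial erasure involves only one transmitter, so it keeps the inputs independent, and that it replaces both the enumeration and the convexity step. Avoiding the latter matters, since the regions turn out not to be convex in general. We also show that under either order the larger region of \cite{LE1,LE2}, which includes binning, reduces to the superposition coding region.

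Section II describes the channel and Section III defines the rate regions. Section IV states the equivalence and contains its entire proof. Time-sharing and binning are discussed in Section V, and Section VI concludes.

\emph{Notation}: All alphabets are finite, logarithms are to base 2, and $\phi$ is a constant random variable.

\section{Channel Model}
A DM-BIC has inputs $X_1,X_2$, outputs $Y_1,Y_2,Y_3$ and transition probability
\[
p(y_1|x_1)\,p(y_2|x_1,x_2)\,p(y_3|x_2).
\]
Transmitter 1 sends messages of rates $R_1$ and $R_2$ to receivers 1 and 2. Transmitter 2 sends a message of rate $R_3$ to receiver 3. Auxiliary random variables have arbitrary finite alphabets, and they influence the outputs only through $(X_1,X_2)$. The two partial orders of \cite{LE1} are as follows.

\begin{definition}
We write $Y_1\prec_o Y_2$ (the {\em interference-oblivious} order) if every distribution $p(u_1,x_1)p(x_2)$ gives $I(U_1;Y_1)\leq I(U_1;Y_2)$.
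\end{definition}

\begin{definition}
We write $Y_1\succ_c Y_2$ (the {\em interference-cognizant} order) if every distribution $p(u_1,x_1)p(x_2)$ gives $I(U_1;Y_1)\geq I(U_1;Y_2|X_2)$.
\end{definition}

\section{Rate Regions under Partial Order Broadcast Conditions}
Let $\mathcal{P}$ be the set of distributions $P=p(u_1,x_1)p(u_2,x_2)$, and abbreviate
\[
\kappa=I(X_2;Y_3|U_2).
\]
For $P\in\mathcal{P}$ we define four sets. Each consists of the nonnegative triples $(R_1,R_2,R_3)$ that satisfy
\begin{equation}
R_3\leq I(X_2;Y_3) \label{common}
\end{equation}
and the inequalities listed for it.

The first two sets come from rate splitting and superposition at transmitter 1. The set $\mathcal{R}_1(P)$ is given by
{\small\begin{align}
R_1&\leq I(U_1;Y_1) \label{1a}\\
R_1+R_2&\leq I(U_1;Y_1)+I(X_1;Y_2|U_1,U_2) \label{1b}\\
R_1+R_2+R_3&\leq I(U_1;Y_1)+I(X_1,U_2;Y_2|U_1)+\kappa, \label{1c}
\end{align}
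}and $\mathcal{R}_2(P)$ by
{\small\begin{align}
R_2&\leq I(U_1;Y_2|U_2) \label{2a}\\
R_2+R_3&\leq I(U_1,U_2;Y_2)+\kappa \label{2b}\\
R_1+R_2&\leq I(X_1;Y_1|U_1)+I(U_1;Y_2|U_2) \label{2c}\\
R_1+R_2+R_3&\leq I(X_1;Y_1|U_1)+I(U_1,U_2;Y_2)+\kappa. \label{2d}
\end{align}
}The other two come from superposition alone. The set $\mathcal{R}_{(1)}(P)$ is given by
{\small\begin{align*}
R_1&\leq I(U_1;Y_1)\\
R_2&\leq I(X_1;Y_2|U_1,U_2)\\
R_2+R_3&\leq I(X_1,U_2;Y_2|U_1)+\kappa,
\end{align*}
}and $\mathcal{R}_{(2)}(P)$ by
{\small\begin{align*}
R_1&\leq I(X_1;Y_1|U_1)\\
R_2&\leq I(U_1;Y_2|U_2)\\
R_2+R_3&\leq I(U_1,U_2;Y_2)+\kappa.
\end{align*}
}Let $\mathcal{R}_i$ and $\mathcal{R}_{(i)}$ be the closures of $\bigcup_{P\in\mathcal{P}}\mathcal{R}_i(P)$ and $\bigcup_{P\in\mathcal{P}}\mathcal{R}_{(i)}(P)$. These are the regions of \cite[Corollaries 1, 2 and Theorems 2, 3]{LE1}. We use only their definitions.

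\section{Equivalence of Rate Regions}
The following is \cite[Theorem 4]{LE1}.

\begin{theorem}
\label{main}
If $Y_1\prec_o Y_2$, then $\mathcal{R}_1=\mathcal{R}_{(1)}$. If $Y_1\succ_c Y_2$, then $\mathcal{R}_2=\mathcal{R}_{(2)}$. In both cases the unions over $\mathcal{P}$ agree even before closures are taken.
\end{theorem}

\subsection{Proof of Theorem \ref{main}}
Fix $P\in\mathcal{P}$. Since $U_1$ is independent of $(U_2,X_2)$, data processing along $U_1\to(Y_2,X_2)\to(Y_2,U_2)\to Y_2$ gives
\begin{equation}
I(U_1;Y_2)\leq I(U_1;Y_2|U_2)\leq I(U_1;Y_2|X_2). \label{chain}
\end{equation}

For $t\in[0,1]$, toss a coin $E$, independent of all other variables, with $\Pr(E=1)=t$. Let $U'=U_1$ if $E=0$, and let $U'$ be a new erasure symbol if $E=1$. The distribution $P_t$ of $(U',X_1,U_2,X_2)$ is again in $\mathcal{P}$. Passing from $P$ to $P_t$ changes neither $\kappa$ nor (\ref{common}).

\begin{lemma}
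\label{erase}
For $Y\in\{Y_1,Y_2\}$ and $S,T\in\{\phi,U_2\}$,
{\small\begin{align*}
I(U';Y|S)&=(1-t)\,I(U_1;Y|S),\\
I(X_1,T;Y|U',S)&=I(X_1,T;Y|U_1,S)+t\,I(U_1;Y|S).
\end{align*}}
\end{lemma}

\begin{IEEEproof}
The coin $E$ is a function of $U'$ and is independent of $(U_1,Y,S)$, so conditioning on it gives the first identity. Given $X_1$, the pair $(U_1,U')$ is independent of $(U_2,Y)$. Hence the chain rule gives
\[
I(U;Y|S)+I(X_1,T;Y|U,S)=I(X_1,T;Y|S)
\]
for both $U=U_1$ and $U=U'$. Subtracting one equation from the other gives the second identity.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Adding the first listed inequality of $\mathcal{R}_{(i)}(P)$ to each of the other two shows that $\mathcal{R}_{(i)}(P)\subseteq\mathcal{R}_i(P)$. It remains to show that each triple in $\mathcal{R}_i(P)$ lies in $\mathcal{R}_{(i)}(P_t)$ for some $t$. All equalities in the two displays below come from Lemma \ref{erase} and the choice of $t$.

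\noindent\textit{1. The case $Y_1\succ_c Y_2$}

Take a triple in $\mathcal{R}_2(P)$ and put $\delta=R_1-I(X_1;Y_1|U_1)$. If $\delta\leq0$, the triple is already in $\mathcal{R}_{(2)}(P)$. Otherwise $0<\delta\leq I(U_1;Y_2|U_2)$ by (\ref{2c}), and we choose $t$ with
\[
t\,I(U_1;Y_2|U_2)=\delta.
\]
The partial order and (\ref{chain}) give $t\,I(U_1;Y_1)\geq\delta$. Therefore
{\small\begin{align*}
I(X_1;Y_1|U')&=I(X_1;Y_1|U_1)+t\,I(U_1;Y_1)\geq R_1,\\
I(U';Y_2|U_2)&=I(U_1;Y_2|U_2)-\delta\geq R_2,\\
I(U',U_2;Y_2)+\kappa&=I(U_1,U_2;Y_2)-\delta+\kappa\geq R_2+R_3.
\end{align*}
}The third equality is the second with $I(U_2;Y_2)+\kappa$ added to both sides, and the last two inequalities are (\ref{2c}) and (\ref{2d}). So the triple is in $\mathcal{R}_{(2)}(P_t)$.

\noindent\textit{2. The case $Y_1\prec_o Y_2$}

Take a triple in $\mathcal{R}_1(P)$ and put $\delta=I(U_1;Y_1)-R_1$. By (\ref{1a}) we have $0\leq\delta\leq I(U_1;Y_1)$, and we choose $t$ with
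\[
t\,I(U_1;Y_1)=\delta.
\]
The partial order and (\ref{chain}) give $t\,I(U_1;Y_2|U_2)\geq t\,I(U_1;Y_2)\geq\delta$. Therefore
{\small\begin{align*}
I(U';Y_1)&=R_1,\\
I(X_1;Y_2|U',U_2)&\geq I(X_1;Y_2|U_1,U_2)+\delta\geq R_2,\\
I(X_1,U_2;Y_2|U')+\kappa&\geq I(X_1,U_2;Y_2|U_1)+\delta+\kappa\\
&\geq R_2+R_3.
\end{align*}
}For each of the last two bounds, the first step is Lemma \ref{erase} and the second is (\ref{1b}) or (\ref{1c}), respectively. So the triple is in $\mathcal{R}_{(1)}(P_t)$.
\end{IEEEproof}

\begin{remark}
In both cases a rate $\delta$ has to be moved from the cloud center to the satellite codeword. The erasure removes exactly $\delta$ from the cloud center at the weaker receiver, and the partial order guarantees that the satellite gains at least $\delta$ at the stronger one. The distributions of $X_1$ and of $(U_2,X_2)$ are untouched.
\end{remark}

\section{Time-Sharing and Binning}
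Nothing in this section is needed for Theorem \ref{main}.

The {\em time-shared} version of a region is obtained by conditioning its input distribution, and every mutual information in its definition, on a variable $Q$. Theorem \ref{main} holds for the time-shared regions with the same proof. Indeed, (\ref{chain}), Lemma \ref{erase} and the partial orders hold given each $Q=q$, and hence after averaging over $q$. One chooses $t$ from the averaged quantities and uses it for every $q$.

It is asserted in \cite[Proposition 1]{LE1} that time-sharing does not enlarge $\mathcal{R}_i$, and this is the source of convexity in the proof given there. The argument for it absorbs $Q$ into both $U_1$ and $U_2$, which are then no longer independent. As with the multiple access channel \cite{Bierbaum}, convexity can in fact fail.

\begin{proposition}
\label{nonconvex}
There is a DM-BIC with $Y_1\prec_o Y_2$ for which $\mathcal{R}_1$ is not convex, and one with $Y_1\succ_c Y_2$ for which $\mathcal{R}_2$ is not convex.
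\end{proposition}

\begin{IEEEproof}
See App. \ref{appnonconvex}.
\end{IEEEproof}

We next allow Marton binning \cite{Marton} at transmitter 1. For a distribution $p(u_1,v_1,v_2)p(u_2,x_2)$ and a function $X_1=f(U_1,V_1,V_2)$, put $\beta=I(V_1;V_2|U_1)$. Consider the nonnegative triples that satisfy (\ref{common}) and
{\small\begin{align}
R_1&\leq I(V_1;Y_1)\label{ma}\\
R_1+R_2&\leq I(V_1;Y_1)+I(V_2;Y_2|U_1,U_2)-\beta\label{mb}\\
R_1+R_2+R_3&\leq I(V_1;Y_1)+I(V_2,U_2;Y_2|U_1)+\kappa-\beta\label{mc}\\
R_2&\leq I(V_2;Y_2|U_2)\label{md}\\
R_2+R_3&\leq I(V_2,U_2;Y_2)+\kappa\label{me}\\
R_1+R_2&\leq I(V_1;Y_1|U_1)+I(V_2;Y_2|U_2)-\beta\label{mf}\\
R_1+R_2+R_3&\leq I(V_1;Y_1|U_1)+I(V_2,U_2;Y_2)+\kappa-\beta.\label{mg}
\end{align}
}Let $\mathcal{R}$ be the closure of the union of these sets. Its time-shared version is the closure of the general achievable region in \cite[Theorem 1]{LE2}. In \cite{LE1,LE2}, the regions $\mathcal{R}_i$ are introduced as special cases of it. Under the partial orders, nothing is lost in this specialization.

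\begin{theorem}
\label{binning}
If $Y_1\prec_o Y_2$, then $\mathcal{R}=\mathcal{R}_{(1)}$. If $Y_1\succ_c Y_2$, then $\mathcal{R}=\mathcal{R}_{(2)}$. Both statements remain true when the regions on both sides are time-shared.
\end{theorem}

\begin{IEEEproof}
See App. \ref{appbinning}.
\end{IEEEproof}

\section{Conclusion}
For a DM-BIC satisfying either less noisy condition, one erasure of the cloud center turns any rate triple obtained with rate splitting at the broadcast transmitter into one obtained with superposition alone. This proves the equivalence theorem of Liu and Erkip without extreme points or convexity. Under the same conditions, the equivalence extends to time-sharing and to the region with binning.

\appendices
\section{Proof of Proposition \ref{nonconvex}}
\label{appnonconvex}
\begin{IEEEproof}
Let $X_1,X_2\in\{0,1,2\}$ and $B=\min\{X_1,1\}$. If $X_2=0$, let $Y_2=(X_2,X_1)$ and let $Y_3$ be uniform on $\{1,2\}$. If $X_2\neq0$, let $Y_2=(X_2,B)$ and $Y_3=X_2$. For $i=1$ take $Y_1=\phi$, so that $Y_1\prec_o Y_2$. For $i=2$ take $Y_1=X_1$, so that $Y_1\succ_c Y_2$. By Theorem \ref{main} it suffices to consider $\mathcal{R}_{(i)}$.

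Set $U_2=\phi$, with $U_1=\phi$ for $i=1$ and $U_1=X_1$ for $i=2$. Taking $X_1$ uniform and $X_2=0$ gives $(0,\log3,0)\in\mathcal{R}_{(i)}$. Taking $X_1$ uniform on $\{0,1\}$ and $X_2$ uniform on $\{1,2\}$ gives $(0,1,1)\in\mathcal{R}_{(i)}$.

In either set $\mathcal{R}_{(i)}(P)$, the chain rule gives $R_2\leq I(X_1;Y_2|U_2)$. By (\ref{chain}) with $U_1=X_1$, this is at most $I(X_1;Y_2|X_2)$. Writing $s=\Pr(X_2\neq0)$, we obtain
\begin{equation}
R_2\leq(1-s)H(X_1)+sH(B),\qquad R_3\leq s. \label{outer}
\end{equation}
The pairs $(s,p(x_1))$ form a compact set, so every point of the closure $\mathcal{R}_{(i)}$ satisfies (\ref{outer}) for some such pair. If $R_3=1/2$, then $s\geq1/2$. Since $H(B)\leq H(X_1)$, it follows that
\[
R_2\leq\tfrac12\big(H(X_1)+H(B)\big)<\tfrac12(\log3+1),
\]
where the last inequality is strict because $X_1$ and $B$ cannot both be uniform. The midpoint of the two triples above is therefore not in $\mathcal{R}_{(i)}$.
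\end{IEEEproof}

\begin{remark}
In these channels $Y_2$ reveals $X_2$, so the interference is strong and very strong in the sense of \cite{LE1}. The regions in \cite[Theorems 5, 6]{LE1} also satisfy (\ref{outer}), and so they miss the midpoint, which is achievable by time-sharing. Those capacity formulas thus require at least a time-sharing variable. We do not study them further.
\end{remark}

\section{Proof of Theorem \ref{binning}}
\label{appbinning}
\begin{IEEEproof}
By Theorem \ref{main} it suffices to show $\mathcal{R}=\mathcal{R}_i$. For the time-shared regions, condition every step on $Q$.

\noindent\textit{1. Proof of $\mathcal{R}\subseteq\mathcal{R}_i$}

We use the familiar estimate that compares Marton's region with the K\"orner--Marton outer bound \cite{Marton}. For $i=2$, let $W=(U_1,V_2)$. Then
\[
I(V_1;Y_1|U_1)\leq I(V_1;V_2,Y_1|U_1)\leq\beta+I(X_1;Y_1|W).
\]
Hence (\ref{md})--(\ref{mg}) imply (\ref{2a})--(\ref{2d}) with $W$ in place of $U_1$.

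For $i=1$, let $W=(U_1,V_1)$. Since $U_2$ is independent of $(U_1,V_1,V_2)$,
{\small\begin{align*}
I(V_2;Y_2|U_1,U_2)&\leq I(V_2;V_1,Y_2|U_1,U_2)\\
&\leq\beta+I(X_1;Y_2|W,U_2),\\
I(U_2;Y_2|U_1)&\leq I(U_2;Y_2|W).
\end{align*}
}Adding these gives $I(V_2,U_2;Y_2|U_1)\leq\beta+I(X_1,U_2;Y_2|W)$. Hence (\ref{ma})--(\ref{mc}) imply (\ref{1a})--(\ref{1c}) with $W$ in place of $U_1$.

\noindent\textit{2. Proof of $\mathcal{R}_i\subseteq\mathcal{R}$}

For $i=2$, set $V_1=X_1$ and $V_2=U_1$, so that $\beta=0$ and (\ref{md})--(\ref{mg}) become (\ref{2a})--(\ref{2d}). By the chain rule, the right side of (\ref{mb}) exceeds that of (\ref{mf}) by $I(U_1;Y_1)-I(U_1;Y_2|U_2)$. Likewise, the right side of (\ref{mc}) exceeds that of (\ref{mg}) by $I(U_1;Y_1)-I(U_1;Y_2)$. Both differences are nonnegative by $Y_1\succ_c Y_2$ and (\ref{chain}), so (\ref{mb}) and (\ref{mc}) hold. Finally, (\ref{mb}) implies (\ref{ma}).

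For $i=1$, set $V_1=U_1$ and $V_2=X_1$, so that $\beta=0$ and (\ref{ma})--(\ref{mc}) become (\ref{1a})--(\ref{1c}). The two differences of right sides are given by the same expressions, which are now nonpositive by $Y_1\prec_o Y_2$ and (\ref{chain}). So (\ref{mf}) and (\ref{mg}) hold, and they imply (\ref{md}) and (\ref{me}).
\end{IEEEproof}

\begin{remark}
The version of $\mathcal{R}$ in \cite[Theorem 1]{LE1} also requires that $V_1$ and $V_2$ be conditionally independent given $U_1$, and that $I(V_1;Y_1|U_1)+I(V_2;Y_2|U_1,U_2)\geq\beta$. The choices in part 2 meet both requirements, so Theorem \ref{binning} covers that version as well.
\end{remark}

\end{document}
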